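# Choosing the ratio in fair $k$-center clustering with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outliers make it possible to build $k$-center clusters that all have exactly the same demographic composition. Existing algorithms receive this composition, the target ratio, as part of the input. We ask what happens when only the number $z$ of outliers is given and the algorithm has to find the ratio.

For $n$ points and an arbitrary number of groups, the answer changes at $z\approx\sqrt n$. For $z=O(\sqrt n)$ we give an $11$-approximation. If $z$ may be as large as $n^{1/2+\delta}$, for any fixed $\delta>0$, then achieving any approximation factor is NP-hard, even on a line.

A constant factor is possible for every $z$ if the algorithm may discard $(4/3+\varepsilon)z$ points. Under the Small Set Expansion Hypothesis, the constant $4/3$ is optimal.

**Keywords:** fairness, $k$-center, outliers, approximation algorithms, hardness of approximation

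## 1 Introduction

In the fair clustering model of Chierichetti, Kumar, Lattanzi, and Vassilvitskii [10], every point has a color, and each cluster should show the colors in the same proportions as the input. Exact proportions are fragile: if the sizes of the color classes are coprime, then the only fair cluster is the whole input. Arutyunova, Fast, Hennes, Krollmann, Schmidt, and Schmidt [4] resolve this with outliers. The user names a target ratio $t_1:\ldots:t_m$, and the algorithm discards points so that every cluster meets this ratio exactly.

The user still has to find a good ratio. For color classes $H_1,\dots,H_m$, of which $H_1$ is smallest, [4] suggests $t_i=\lfloor |H_i|/|H_1|\rfloor$. Consider $400$ red and $601$ blue points. This rule selects $1:1$ and discards $201$ points, although one outlier would suffice to reach $2:3$.

The color counts alone do not determine the best ratio either. Suppose that the points form two distant groups with red and blue counts $(133,200)$ and $(267,401)$. Keeping the groups apart now takes six outliers for the ratio $2:3$, but only two for $133:200$.

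We therefore make the ratio part of the output. The user specifies $k$ and an outlier budget $z$, and the clusters only have to agree *with each other* in their composition. Equivalently, the cluster of a uniformly random inlier must be independent of its color. We call this problem *free-ratio fair $k$-center*.

With a constant number of colors, all ratios can be enumerated. This fails when there are many colors, as happens when several protected attributes are combined or when colors represent advertisers [1]. The algorithm must then decide how to divide the budget among the colors while it is still looking for the clusters.

Table 1 shows when this can be done. Up to $O(\sqrt n)$ outliers, we obtain a constant factor within the budget. Just beyond this range, no factor is possible within the budget, and one third more outliers is both sufficient and, conditionally, necessary. All our algorithms use at most $k$ clusters and satisfy fairness exactly.

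**Table 1.** Results for free-ratio fair $k$-center with any number of colors. OPT is the optimal radius for the budget in the first column. SSEH is the Small Set Expansion Hypothesis.

| budget | outliers used | radius | reference |
|---|---|---|---|
| $z=O(\sqrt n)$ | $z$ | $11\,\mathrm{OPT}$ | Theorem 2.4 |
| any $z$ | $(4/3+\varepsilon)z$ | $O(1/\varepsilon)\,\mathrm{OPT}$ | Theorem 2.7 |
| $z\le n^{1/2+\delta}$ | $z$ | every factor is NP-hard | Theorem 3.1(a) |
| $z\le n^{1/2+\delta}$ | $(4/3-\varepsilon)z$ | every factor is NP-hard under SSEH | Theorem 3.1(b) |
| any $z$, none from $H_1$ | $z$, none from $H_1$ | $9\,\mathrm{OPT}$ | Theorem 3.2(a) |
| $z_i$ for color $i$ | $z_i$ for color $i$ | $11\,\mathrm{OPT}$ | Theorem 3.2(b) |

### 1.1 Related work

The closest work is [4]. For a prescribed ratio and no outliers from $H_1$, it gives a $4$-approximation if $t_1=1$ and a $14$-approximation in general. With outliers from all colors, it gives an $11$-approximation for two colors and the ratio $1:1$. To our knowledge, optimizing over the ratio has not been studied.

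**Exact fairness without outliers.** Here the input determines the ratio. Rösner and Schmidt [22] obtain the factor $14$, which Bercea et al. [5] improve to $5$. For color classes of equal size, see also [6].

**Outliers and capacities.** Charikar et al. [9] introduced $k$-center with outliers. Its colorful variant has one coverage requirement per color and no condition on individual clusters. That variant is inapproximable for many colors [3]. Our subroutines adapt tools from capacitated clustering: the tree of well-separated centers of Khuller and Sussmann [16], also used in [5], the transfer arguments of An et al. [2], and the greedy skeleton of Cygan and Kociumaka [11]. Chakrabarty and Negahbani [8] brought the round-or-cut method to center problems with outliers.

**Rank-one approximation and bicliques.** If the points form distant groups, our problem asks for a large integral rank-one matrix below the group-by-color count matrix, with at most $k$ nonzero rows. A close relative is deleting the fewest edges to leave a biclique, for which Hochbaum [14] gave a $2$-approximation. A square-root scale also appears in the work of Bringmann, Kolev, and Woodruff [7]. For a binary matrix $A$ close to rank one, they find a closest rank-one matrix in time $2^{O(\mathrm{opt}/\sqrt{\|A\|_0})}\cdot\mathrm{poly}$. In those problems the rows are given, whereas a general metric has no given groups. Our conditional lower bound uses Manurangsi's biclique gap [19]. A loss of $4/3$ from a similar calculation occurs in partial covering [18].

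### 1.2 Definitions

An instance consists of a metric space $(P,d)$ with $n$ points, a partition of $P$ into nonempty color classes $H_1,\dots,H_m$, and integers $k\ge1$ and $0\le z<n$.

A *$k$-clustering* consists of at most $k$ disjoint clusters in $P$, each with a center in $P$. Points in no cluster are *outliers*. The *radius* is the largest distance from a point to the center of its cluster, and is $0$ for the empty clustering. As in [4], a center need not belong to its cluster. Moving it there at most doubles the radius.

**Definition 1.1.** Let $t$ be a vector of $m$ positive integers, and let $|t|=\sum_i t_i$. A *$t$-fairlet* is a set with exactly $t_i$ points from each $H_i$. A clustering is *$t$-fair* if every cluster is a disjoint union of $t$-fairlets. It is *fair* if it is $t$-fair for some $t$.

We do not require the $t_i$ to be coprime. This does not change which clusterings are fair.

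**Definition 1.2.** *Free-ratio fair $k$-center* asks for a fair $k$-clustering with at most $z$ outliers and minimum radius. This radius is denoted by OPT.

The single cluster $P$ is always feasible.

#### 1.2.1 Fairlet placements and transports

A *weight function* is a map $x:P\to\mathbb Q_{\ge0}$. We write $x(S)=\sum_{p\in S}x(p)$ and $|x|=x(P)$. The function $x|_S$ equals $x$ on $S$ and is zero elsewhere. We identify sets with their indicator functions, so $H_i/\tau$ puts weight $1/\tau$ on each point of color $i$. Let $N_\rho(S)$ be the set of points within distance $\rho$ of $S$.

A *$\rho$-transport* from $x$ to $y$ sends nonnegative amounts between points at distance at most $\rho$. Each point $p$ sends at most $x(p)$ and receives at most $y(p)$. By the max-flow min-cut theorem, the largest total amount that can be sent is $|x|-\operatorname{def}_\rho(x,y)$, where
$$\operatorname{def}_\rho(x,y)=\max_{S\subseteq P}\big(x(S)-y(N_\rho(S))\big).$$
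If $x$ and $y$ are integral, so is some maximum transport. We write $x\preceq_\rho y$ if all of $x$ can be sent. Transports can be reversed and composed, and we use three immediate facts.

* **(T1)** If $x\preceq_\rho y$ and $y\preceq_\sigma w$, then $x\preceq_{\rho+\sigma}w$.
* **(T2)** If $x\preceq_\rho y$ and $x'\preceq_\rho y$, and the supports of $x$ and $x'$ are more than $2\rho$ apart, then $x+x'\preceq_\rho y$.
* **(T3)** Let $X$ be integral. A $t$-fair clustering of radius at most $\rho$ with $X(p)$ fairlets at each center $p$ exists if and only if $t_iX\preceq_\rho H_i$ for all $i$. It can be computed by $m$ maximum flows and has $|X||t|$ inliers.

We call $X$ the *placement* of the clustering.

## 2 The algorithms

Fix an optimal solution with radius $r=\mathrm{OPT}$, ratio $t^*$ and placement $O$. It has $F=|O|$ fairlets of size $T=|t^*|$, and $z^*=n-FT\le z$ outliers.

Our algorithms try every pairwise distance, including $0$, for $r$, and all positive integers $F,T$ with $n-z\le FT\le n$. Among the fair $k$-clusterings they find that meet the stated outlier bound, they return one of smallest radius. We may thus assume that $r$, $F$ and $T$ are known.

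Both algorithms use three subroutines, which are analyzed in Appendix A. The first rounds fractional placements for all colors at once.

**Lemma 2.1.** *Let $y_1,\dots,y_m$ be weight functions, and let $V\subseteq P$ satisfy $y_i(N_\rho(v))\ge1$ for all $v\in V$ and all $i$. Let $G$ be the graph on $V$ that joins points at distance at most $2\rho$. Let $x$ be supported on $V$ with $x\preceq_\rho y_i$ for all $i$. In polynomial time, we can compute an integral $X$ supported on $V$ such that*

*(a) no point of $V$ is within distance $2\rho$ of two points of $\operatorname{supp}X$, and*

*(b) every component $K$ of $G$ satisfies $X(K)=\lfloor x(K)\rfloor$ and $X|_K\preceq_{7\rho}y_i|_{N_\rho(K)}$ for all $i$.*

*In particular, $X\preceq_{7\rho}y_i$ for all $i$. If all $y_i$ are integral, we can obtain $X(K)=\lceil x(K)\rceil$ instead.*

The second subroutine cuts a point set into blocks of size $\tau$. These blocks can stand in for any family of disjoint groups of size $\tau$ and radius $r$.

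**Lemma 2.2.** *For $H\subseteq P$ and a positive integer $\tau$, we can compute in polynomial time an integral weight function $B=\mathrm{Blocks}(H,\tau)$ with $\tau B\preceq_{7r}H$ such that every integral $X$ with $\tau X\preceq_r H$ satisfies the following.*

*(a) $X\preceq_{8r}B$.*

*(b) If every $v\in P$ with $|N_r(v)\cap H|\ge\tau$ is within distance $2r$ of $\operatorname{supp}X$, then $|\operatorname{supp}B|\le|\operatorname{supp}X|$.*

The third subroutine handles a known ratio.

**Lemma 2.3.** *There is a polynomial-time algorithm $\mathrm{FixedRatio}(t,\rho)$ that returns a $t$-fair $k$-clustering of radius at most $11\rho$ with at least as many fairlets as any $t$-fair $k$-clustering of radius at most $\rho$.*

### 2.1 Few outliers

Let $\kappa=z/\sqrt{n-z}$. Since $FT\ge n-z$, we have $z/\max\{F,T\}\le\kappa$.

If $F\ge T$, then lowering an entry of the ratio by one costs $F$ outliers. The color counts therefore determine $t^*$ up to $\kappa$ units. If $T>F$, then the outliers can fill at most $\kappa$ fairlets. In this case we locate the fairlets while ignoring the colors, and we read off the ratio afterwards.

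> **Algorithm 1: FewOutliers**
>
> **Input:** the instance and the values $r,F,T$. **Output:** a list of clusterings.
>
> 1. If $F\ge T$, record $\mathrm{FixedRatio}(t,r)$ for every positive integer vector $t$ obtained from $(\lfloor|H_i|/F\rfloor)_{i\le m}$ by subtracting at most $\kappa$ units in total.
> 2. If $T>F$, do the following for every $W\subseteq P$ with $|W|\le\kappa$.
>    * Let $B=\mathrm{Blocks}(P\setminus N_r(W),T)$.
>    * For every integral $X\le B$ with $|X|=F$, let $t_i$ be the largest integer with $t_iX\preceq_{9r}H_i$. If all $t_i$ are positive, record the clustering given by (T3).

Appendix B contains the analysis.

**Theorem 2.4.** *Free-ratio fair $k$-center has an $11$-approximation with running time $n^{O(1+z/\sqrt{n-z})}$. This is polynomial for $z=O(\sqrt n)$.*

### 2.2 Arbitrarily many outliers

Fix $\varepsilon\in(0,1]$, and set $L=\lceil5/\varepsilon\rceil$ and $\Delta=8r$. We assume $z\le 3n/4$, since otherwise even the empty clustering has at most $4z/3$ outliers.

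A *demand* is a pair of integers $j=(i,\tau)$ with $1\le i\le m$ and $1\le\tau\le|H_i|/F$. It asks for $\tau$ points of color $i$ in every fairlet. Put $B_j=\mathrm{Blocks}(H_i,\tau)$. The optimum meets the $T$ demands in $J^*=\{(i,\tau):\tau\le t_i^*\}$, and Lemma 2.2 gives
$$O\preceq_\Delta B_j\qquad\text{for all }j\in J^*.\tag{1}$$

We first compute upper bounds on the placement and on the set of demands, such that the product of their sizes is at most about $n$. This step follows the idea of graph containers [17].

For a set $I$ of demands, let
$$g(I)=\max\{|x| : x\preceq_\Delta P/T\text{ and }x\preceq_\Delta B_j\text{ for all }j\in I\}.$$
This is a linear program of polynomial size. Let $\eta=z^*/(LT)$, and let $J(I)$ be the set of demands $j$ with $g(I\cup\{j\})\ge g(I)-\eta$.

**Lemma 2.5.** *There is a set $I$, consisting of the demands $(1,1),\dots,(m,1)$ and at most $L$ others, such that $J=J(I)$ and every maximizer $x_0$ for $g(I)$ satisfy*
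$$J^*\subseteq J,\qquad O\preceq_{2\Delta}x_0,\qquad |x_0|\,|J|\le n+4z^*/L .$$

There are at most $n$ demands, so we can guess $I$. It remains to decide which demands in $J$ to keep. Keeping a demand may force us to give up fairlets, and we measure this by a price. The prices come from LP duality, as in Owen's cost-sharing construction [20]. We write $c(J')=\sum_{j\in J'}c_j$.

**Lemma 2.6.** *Given a weight function $x$, a set $J'$ of demands and a radius $\rho$, a polynomial-time algorithm $\mathrm{Prices}(x,J',\rho)$ computes a weight function $x'\le x$ and numbers $c_j\ge0$ for $j\in J'$ such that*

*(a) $x'\preceq_\rho B_j$ for all $j\in J'$, and $c(J')=|x|-|x'|$;*

*(b) if $J''\subseteq J'$ and a weight function $w\le x$ satisfy $w\preceq_\rho B_j$ for all $j\in J''$, then $c(J'')\le|x|-|w|$.*

We use the ellipsoid method to search for the indicator vector $u^*$ of $J\setminus J^*$. For a query $u\in[0,1]^J$, Algorithm 2 imposes the demands in $L$ batches, in increasing order of $u_j$. We write $J_{\le\ell}=J_1\cup\dots\cup J_\ell$ for the union of the first $\ell$ batches.

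Each batch uses a slightly larger radius than the previous one. This increase lets us add up the prices from different batches when we compare them with the optimum.

> **Algorithm 2: RoundOrCut**
>
> **Input:** $u\in[0,1]^J$. **Output:** a clustering, or an inequality violated by $u$.
>
> 1. For $\ell=1,\dots,L$:
>    * Let $J_\ell=\{j\in J:\frac{\ell-1}{L+1}\le u_j<\frac{\ell}{L+1}\}$.
>    * Compute $x_\ell$ and $(c_j)_{j\in J_\ell}$ by $\mathrm{Prices}(x_{\ell-1},J_\ell,(2\ell+1)\Delta)$.
>    * Let $t^\ell_i$ be the largest $\tau$ with $(i,\tau)\in I\cup J_{\le\ell}$.
>    * Run $\mathrm{FixedRatio}(t^\ell,(224L+175)r)$, and let $F_\ell$ be the number of fairlets it returns.
> 2. If one of these clusterings has at most $(4/3+\varepsilon)z$ outliers, return it.
> 3. Otherwise, return a violated inequality among (2), (3) and (4).

The inequalities, in which the computed sets, prices and numbers $F_\ell$ are treated as constants, are
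$$\sum_{j\in J}u_j\le|J|-T,\tag{2}$$
$$\sum_{j\in J_{\le L}}c_j(1-u_j)\le|x_0|-F,\tag{3}$$
$$\sum_{j\in J_{\le\ell}}c_ju_j\ge F-F_\ell\qquad(\ell=1,\dots,L).\tag{4}$$

Appendix C shows that $u^*$ always satisfies them, and that Step 2 succeeds whenever $u$ does. The constant $4/3$ comes from the bound $u_j(1-u_j)\le1/4$.

**Theorem 2.7.** *For every fixed $\varepsilon\in(0,1]$, there is a polynomial-time algorithm that computes a fair $k$-clustering with at most $(4/3+\varepsilon)z$ outliers and radius $O(1/\varepsilon)\cdot\mathrm{OPT}$.*

## 3 Lower bounds, other budgets and further considerations

The next theorem shows that the exponent $1/2$ in Theorem 2.4 is optimal unless $\mathrm P=\mathrm{NP}$. Assuming in addition the Small Set Expansion Hypothesis [21], so is the constant $4/3$ in Theorem 2.7. Both parts follow from one reduction, given in Appendix D.

**Theorem 3.1.** *Fix $\delta,\varepsilon>0$ and a function $\alpha(n)\ge1$ computable in time polynomial in $n$. Consider instances on the real line with $z\le n^{1/2+\delta}$.*

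*(a) It is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}>\alpha(n)$.*

*(b) Under SSEH, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from the case that every fair $k$-clustering of radius at most $\alpha(n)$ has more than $(4/3-\varepsilon)z$ outliers.*

The hardness requires a budget that all colors share. It disappears if one color is exempt, as in the main model of [4], or if the user divides the budget among the colors. The proof is in Appendix B.

**Theorem 3.2.** *For budgets of any size, free-ratio fair $k$-center has a polynomial-time*

*(a) $9$-approximation if no point of $H_1$ may be an outlier;*

*(b) $11$-approximation if $z$ is replaced by a separate budget $z_i<|H_i|$ for each color.*

We do not claim that the factors $9$ and $11$ are optimal. The constant hidden in Theorem 2.7 is large, and we have not implemented the algorithms. It remains open whether $(4/3+\varepsilon)z$ outliers permit a radius factor that does not depend on $\varepsilon$.

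## A Analysis of the subroutines

**Proof of Lemma 2.1.** The sets $N_\rho(K)$ of different components are disjoint, so we treat one component $K$.

Choose any vertex of $K$ as the root. While some vertex is exactly three hops from the set of chosen vertices, choose it too, and make it a child of a chosen vertex three hops away. At the end, the chosen vertices are pairwise at least three hops apart, which gives (a). Since $K$ is connected, every vertex is within two hops of a chosen one.

Assign each vertex to a chosen vertex at the fewest hops, and let $Q_s$ be the set assigned to $s$. Then $Q_s\subseteq N_{4\rho}(s)$, and $Q_s$ contains $s$ and all its neighbors.

Let $\sigma(s)$ be the sum of $x(Q_{s'})$ over all $s'$ in the subtree rooted at $s$. Define
$$X(s)=\lfloor\sigma(s)\rfloor-\sum_{s'\text{ child of }s}\lfloor\sigma(s')\rfloor ,$$
and set $X=0$ on the other vertices. These are nonnegative integers with sum $\lfloor x(K)\rfloor$. With $\{\cdot\}$ denoting the fractional part,
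$$X(s)=x(Q_s)-\{\sigma(s)\}+\sum_{s'\text{ child of }s}\{\sigma(s')\}.$$

Let $A$ be a set of chosen vertices, let $Q=\bigcup_{s\in A}Q_s$, and let $A'$ be the set of children of vertices in $A$ that are not themselves in $A$. When we sum over $A$, the terms of children inside $A$ cancel. Hence $X(A)\le x(Q)+|A'|$.

The set $N_\rho(Q)$ and the sets $N_\rho(s')$ for $s'\in A'$ are pairwise disjoint, because every vertex within $2\rho$ of $s'$ lies in $Q_{s'}$. All these sets lie in $N_{7\rho}(A)\cap N_\rho(K)$. Therefore
$$y_i\big(N_{7\rho}(A)\cap N_\rho(K)\big)\ \ge\ y_i(N_\rho(Q))+\sum_{s'\in A'}y_i(N_\rho(s'))\ \ge\ x(Q)+|A'|.\tag{5}$$
The right side is at least $X(A)$, which proves (b).

For the last claim, round $\sigma$ up instead of down at the root. Then $X(K)=\lceil x(K)\rceil$ and $X(A)<x(Q)+|A'|+1$. Both $X(A)$ and the left side of (5) are integers, so $X(A)$ is still at most that left side. ∎

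**Proof of Lemma 2.2.** Let $V=\{v\in P:|N_r(v)\cap H|\ge\tau\}$. Define $x$ by letting each point of $H\cap N_r(V)$ give weight $1/\tau$ to one point of $V$ within distance $r$. Then $x\preceq_rH/\tau$. Apply Lemma 2.1 with $\rho=r$ and the single function $y_1=H/\tau$, and call the result $B$. It satisfies $\tau B\preceq_{7r}H$.

Every component $K$ has $\tau x(K)=|H\cap N_r(K)|$. An integral $7r$-transport of $\tau B|_K$ into $H\cap N_r(K)$ therefore leaves fewer than $\tau$ of these points unused.

Now let $X$ be integral with $\tau X\preceq_rH$. Its support lies in $V$. For $A\subseteq K$,
$$\tau X(A)\le|H\cap N_r(A)|<\tau B\big(K\cap N_{8r}(A)\big)+\tau .$$
By integrality, $X(A)\le B(K\cap N_{8r}(A))$. Summing over the components proves (a).

Under the assumption of (b), every point of $\operatorname{supp}B$ is within $2r$ of a point of $\operatorname{supp}X\subseteq V$. By Lemma 2.1(a), these points of $\operatorname{supp}X$ are distinct. ∎

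**Proof of Lemma 2.3.** Let $\operatorname{cap}(v)=\min_i\lfloor|H_i\cap N_\rho(v)|/t_i\rfloor$. Following [11], we build a set $S$ greedily. In each round, the candidates are the points of positive capacity that are more than $4\rho$ from $S$, and we add a candidate of largest capacity. We stop when $|S|=k$ or no candidate remains.

Among the $t$-fair $k$-clusterings of radius at most $\rho$ with the most fairlets, take one whose placement $X^*$ has the fewest support points outside $N_{4\rho}(S)$. We claim that there are none.

Suppose that $o$ is such a point. It was a candidate in every round, so $|S|=k$ and $\operatorname{cap}(s)\ge\operatorname{cap}(o)\ge X^*(o)$ for all $s\in S$. No point of $S$ is within $2\rho$ of $o$. Each of the at most $k-1$ other support points is within $2\rho$ of at most one point of $S$. Thus some $s\in S$ is more than $2\rho$ from $\operatorname{supp}X^*$. By (T2), we can move the weight $X^*(o)$ from $o$ to $s$, which contradicts the choice of $X^*$.

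Let $V=\{v\in N_{4\rho}(S):\operatorname{cap}(v)\ge1\}$ and $y_i=H_i/t_i$. By linear programming, maximize $|x|$ over all $x$ supported on $V$ with $x\preceq_\rho y_i$ for all $i$. Every component $K$ of the graph in Lemma 2.1 has $x(K)\ge X^*(K)$. Otherwise, by (T2), replacing $x|_K$ with $X^*|_K$ would improve $x$.

Since $X^*(K)$ is an integer, Lemma 2.1 yields an integral $X$ with $|X|\ge|X^*|$ and $t_iX\preceq_{7\rho}H_i$ for all $i$. Move each unit of $X$ to its nearest point of $S$, which is at most $4\rho$ away. Facts (T1) and (T3) give the required clustering. ∎

## B Analysis for few outliers and for other budgets

**Proof of Theorem 2.4.** Suppose first that $F\ge T$. The numbers $\lfloor|H_i|/F\rfloor-t_i^*$ are nonnegative, and their sum is at most $n/F-T=z^*/F\le\kappa$. So $t^*$ is among the at most $(m+1)^\kappa$ vectors tried in Step 1. For this vector, Lemma 2.3 gives at least $F$ fairlets and radius at most $11r$.

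Now suppose that $T>F$. We construct a suitable set $W$, starting from $W=\emptyset$. While some point $v$ is more than $2r$ from $\operatorname{supp}O$ and has $|N_r(v)\setminus N_r(W)|\ge T$, add $v$ to $W$. All points of $N_r(W)$ are outliers of the optimum, and each step adds at least $T$ of them. Hence $|W|\le z^*/T\le\kappa$.

The set $H=P\setminus N_r(W)$ contains all inliers of the optimum, so $T\cdot O\preceq_rH$. By the stopping rule, both parts of Lemma 2.2 apply to $O$. We obtain $O\preceq_{8r}B$ and $|\operatorname{supp}B|\le k$.

Reversing an integral transport gives an integral $X\le B$ with $|X|=F$ and $X\preceq_{8r}O$. By (T1), $t_i^*X\preceq_{9r}H_i$ for all $i$. For this $X$, Step 2 finds $t\ge t^*$. It records a $k$-clustering with at least $FT$ inliers and radius at most $9r$.

There are at most $(n+1)^\kappa$ choices for $W$. For each of them, $|B|\le n/T\le F+\kappa$, so there are at most $(n+1)^\kappa$ choices for $X$. These counts hold for every guess with $FT\ge n-z$, which gives the running time. ∎

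**Proof of Theorem 3.2.** Let $r,t^*,O,F$ describe an optimum of the respective variant.

(a) Guess $r$ and $t_1^*$, and let $B=\mathrm{Blocks}(H_1,t_1^*)$. All of $H_1$ is within $r$ of $\operatorname{supp}O$, so both parts of Lemma 2.2 apply to $O$. They give $O\preceq_{8r}B$ and $|\operatorname{supp}B|\le k$. Since $|B|\le|H_1|/t_1^*=F$, we have $|B|=F$ and $B\preceq_{8r}O$. Choose each $t_i$ as large as possible subject to $t_iB\preceq_{9r}H_i$. Then $t\ge t^*$, so no color has more outliers than in the optimum.

(b) Guess $r$ and $F$, and let $t_i=\lceil(|H_i|-z_i)/F\rceil$. Then $1\le t_i\le t_i^*$, so $t_iO\preceq_rH_i$. Thus $\mathrm{FixedRatio}(t,r)$ returns at least $F$ fairlets and leaves at most $z_i$ outliers of color $i$. ∎

## C Analysis for arbitrarily many outliers

We first derive the theorem from the lemmas and then prove the lemmas.

**Proof of Theorem 2.7.** Consider the correct guesses of $r,F,T$ and $I$. By Lemma 2.3, every clustering computed by Algorithm 2 is a fair $k$-clustering of radius at most $11(224L+175)r=O(r/\varepsilon)$.

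If Step 2 fails for $u\in[0,1]^J$, then $u$ violates one of (2)–(4) by Lemma C.2. The vector $u^*$ satisfies this inequality by Lemma C.1. A query outside $[0,1]^J$ is separated from $u^*$ by a box constraint. The coefficients depend on $u$ only through the sets $J_1,\dots,J_L$. They come from a constant number of linear programs and have polynomial encoding length.

Until Step 2 succeeds, we therefore have a separation oracle for the polytope $\{u^*\}$. Given a separation oracle for a nonempty rational polyhedron with a known polynomial bound on its facet complexity, the ellipsoid method finds a point in it in oracle-polynomial time. This holds even if the polyhedron is not full-dimensional [13, Theorem 6.4.1].

So, within polynomial time, either Step 2 succeeds or we find $u^*$. In the second case we run Algorithm 2 on $u^*$, and Step 2 succeeds by Lemmas C.1 and C.2.

For any guess, we abort if this time bound is exceeded or a step cannot be carried out. There are $n^{O(L)}$ guesses. ∎

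**Proof of Lemma 2.5.** Start with $I=\{(1,1),\dots,(m,1)\}\subseteq J^*$. While some $j\in J^*$ is not in $J(I)$, add it to $I$.

By (1) and $T\cdot O\preceq_rP$, the function $O$ stays feasible for $g(I)$. Hence
$$F\le g(I)\le n/T=F+L\eta .$$
Each step lowers $g(I)$ by more than $\eta$, so there are at most $L$ steps. Afterwards $J^*\subseteq J$.

Suppose that $O(S)>x_0(N_{2\Delta}(S))$ for some set $S$. Then $O|_S+x_0|_{P\setminus N_{2\Delta}(S)}$ is feasible by (T2) and has larger weight than $x_0$, a contradiction. Thus $O\preceq_{2\Delta}x_0$.

Finally, every $j=(i,\tau)\in J$ satisfies
$$|x_0|-\eta\le g(I\cup\{j\})\le|B_j|\le|H_i|/\tau .$$
If $J$ contains $s_i$ demands of color $i$, then one of them has $\tau\ge s_i$. So $s_i(|x_0|-\eta)\le|H_i|$, and summing over $i$ gives $|J||x_0|\le n+|J|\eta$. Since $FT\ge n/4$, we have $|J|\le n/F\le4T$. Hence $|J|\eta\le4z^*/L$. ∎

**Proof of Lemma 2.6.** Minimize $|y|$ over $y\ge0$ and variables $f_j(p,q)\ge0$, for $j\in J'$ and $d(p,q)\le\rho$, subject to
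$$y(p)+\sum_qf_j(p,q)\ge x(p),\qquad\sum_pf_j(p,q)\le B_j(q)$$
for all $j\in J'$ and all points $p$ and $q$, respectively. An optimal $y$ satisfies $y\le x$. Set $x'=x-y$. Then $x'\preceq_\rho B_j$ for all $j\in J'$.

The dual has variables $\varphi_j(p),\psi_j(q)\ge0$ and maximizes $\sum_{j\in J'}c_j$, where
$$c_j=\sum_p\varphi_j(p)x(p)-\sum_q\psi_j(q)B_j(q).$$
Its constraints are $\sum_j\varphi_j(p)\le1$ for all $p$, and $\varphi_j(p)\le\psi_j(q)$ whenever $d(p,q)\le\rho$.

Take the $c_j$ from an optimal dual solution. They are nonnegative, because setting $\varphi_j=\psi_j=0$ for one $j$ preserves feasibility. Strong duality gives (a).

For (b), the dual variables indexed by $J''$ are feasible for the dual of the program for $J''$. That program has a solution with $y=x-w$. Weak duality gives $c(J'')\le|x|-|w|$. ∎

**Lemma C.1.** *For every input to Algorithm 2, the vector $u^*$ satisfies (2)–(4).*

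**Proof.** Inequality (2) holds because $J^*\subseteq J$ and $|J^*|=T$.

For the others, let $\rho_\ell=(2\ell+2)\Delta$ and $e_\ell=\operatorname{def}_{\rho_\ell}(x_\ell,O)\ge0$. Thus $e_\ell$ is the weight of $x_\ell$ that cannot be matched to optimal fairlets within distance $\rho_\ell$. Lemma 2.5 gives $e_0=|x_0|-F$. We claim that
$$c(J_\ell\cap J^*)\le e_{\ell-1}-e_\ell\qquad(\ell=1,\dots,L).\tag{6}$$

Let $D=(2\ell+1)\Delta$ be the radius used for batch $\ell$, so that $\rho_{\ell-1}+\Delta=D=\rho_\ell-\Delta$. Choose $S$ with $e_\ell=x_\ell(S)-O(N_{\rho_\ell}(S))$.

Take a maximum $\rho_{\ell-1}$-transport from $x_{\ell-1}$ to $O$, and delete everything that it sends into $N_{\rho_\ell}(S)$. Let $w'(p)$ be the amount that $p$ still sends. Then $w'$ vanishes on $S$. Hence $w=w'+x_\ell|_S$ satisfies $w\le x_{\ell-1}$ and
$$|w|\ \ge\ |x_{\ell-1}|-e_{\ell-1}-O(N_{\rho_\ell}(S))+x_\ell(S)\ =\ |x_{\ell-1}|-e_{\ell-1}+e_\ell .$$

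Let $j\in J_\ell\cap J^*$. We send the two parts of $w$ to $B_j$ separately.

* By Lemma 2.6(a), $x_\ell|_S$ can be sent to $B_j$ within distance $D$. This uses only points in $N_D(S)$.
* The function $w'$ can be sent within distance $\rho_{\ell-1}$ to the part of $O$ outside $N_{\rho_\ell}(S)$. By (1), it can be forwarded from there to $B_j$ within distance $\Delta$. The total distance is at most $D$, and the receiving points are more than $\rho_\ell-\Delta=D$ from $S$.

The two transports use disjoint parts of $B_j$, so $w\preceq_DB_j$. Lemma 2.6(b) now gives (6).

Summing (6) over all $\ell$ gives $c(J_{\le L}\cap J^*)\le e_0=|x_0|-F$. This is (3) for $u^*$.

For (4), fix $\ell$. A maximum $\rho_\ell$-transport from $x_\ell$ to $O$ delivers some weight function $v\le O$ with $v\preceq_{\rho_\ell}x_\ell$. By Lemma 2.6(a) and (6),
$$|v|=|x_\ell|-e_\ell\ \ge\ |x_0|-c(J_{\le\ell})-e_0+c(J_{\le\ell}\cap J^*)\ =\ F-c(J_{\le\ell}\setminus J^*).$$

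Since $x_\ell\le x_{\ell-1}\le\dots\le x_0$, we have $x_\ell\preceq_{(2L+1)\Delta}B_j$ for all $j\in I\cup J_{\le\ell}$. Put $\rho=(4L+3)\Delta$ and $y_i=B_{(i,t^\ell_i)}$. Then $v\preceq_\rho y_i$ for all $i$. The $y_i$ are integral, so $y_i(N_\rho(p))\ge1$ for all $p\in\operatorname{supp}v$.

Apply the rounding-up version of Lemma 2.1 with $V=\operatorname{supp}v$. It gives an integral $X$ with $|X|\ge|v|$ and $\operatorname{supp}X\subseteq\operatorname{supp}O$, so $X$ uses at most $k$ centers. By Lemma 2.2 and (T1), $t^\ell_iX\preceq_{7\rho+7r}H_i$ for all $i$.

Since $7\rho+7r=(224L+175)r$, Lemma 2.3 yields $F_\ell\ge|X|\ge F-c(J_{\le\ell}\setminus J^*)$. This is (4) for $u^*$. ∎

**Lemma C.2.** *If the input $u\in[0,1]^J$ to Algorithm 2 satisfies (2)–(4), then Step 2 succeeds.*

**Proof.** Let $a=|J|(|x_0|-F)$ and $b=F(|J|-T)$. By Lemma 2.5, both are nonnegative, and
$$a+b=|J||x_0|-FT\le(1+4/L)z^*.\tag{7}$$

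Put
$$q_\ell=|J\setminus J_{\le\ell}|,\qquad C_\ell=|J|\sum_{j\in J_{\le\ell}}c_ju_j,\qquad\Lambda=\min_{1\le\ell\le L}(C_\ell+Fq_\ell)\ge0 .$$
We have $|t^\ell|\ge|J_{\le\ell}|=|J|-q_\ell$, and (4) gives $F_\ell\ge F-C_\ell/|J|$. The number of inliers of clustering $\ell$ is therefore at least
$$\Big(F-\frac{C_\ell}{|J|}\Big)(|J|-q_\ell)\ \ge\ FT+b-(C_\ell+Fq_\ell).$$
So the best clustering has at most $z^*+\Lambda-b$ outliers. It remains to bound $\Lambda$.

With $C_0=0$, each increment of $\min\{C_\ell,\Lambda\}$ lies between zero and the corresponding increment of $C_\ell$. By scaling the prices within each batch, we thus obtain numbers $0\le c'_j\le|J|c_j$ such that
$$\sum_{j\in J_{\le\ell}}c'_ju_j=\min\{C_\ell,\Lambda\}\qquad\text{for all }\ell .$$
By (3), these numbers satisfy
$$\sum_{j\in J_{\le L}}c'_j=\sum_{j\in J_{\le L}}c'_ju_j+\sum_{j\in J_{\le L}}c'_j(1-u_j)\le\Lambda+a .$$

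The definition of $\Lambda$ gives $\Lambda\le\min\{C_\ell,\Lambda\}+Fq_\ell$ for every $\ell$. We sum these $L$ inequalities. A demand $j$ lies in $J_{\le\ell}$ exactly when $u_j<\ell/(L+1)$. This holds for at most $(L+1)(1-u_j)$ values of $\ell$ and fails for at most $(L+1)u_j$ values. Using $u_j(1-u_j)\le1/4$ and (2), we get
$$\frac{L}{L+1}\,\Lambda\ \le\ \sum_{j\in J_{\le L}}c'_ju_j(1-u_j)+F\sum_{j\in J}u_j\ \le\ \frac{\Lambda+a}{4}+b .$$

Rearranging gives $(3L-1)(\Lambda-b)\le(L+1)a+(L+5)b$. By (7) and $L\ge5$,
$$\Lambda-b\ \le\ \frac{(L+5)(L+4)}{(3L-1)L}\,z^*\ \le\ \Big(\frac13+\frac5L\Big)z^* .$$
Hence the best clustering has at most $(4/3+\varepsilon)z$ outliers. ∎

## D Analysis of the reduction

Let $G=(A_1\cup A_2,E)$ be a bipartite graph with $|A_1|=|A_2|=\nu$. We use two known results.

* **(H1)** Given $G$ and $1\le h<\nu$, it is NP-hard to decide whether $G$ contains $K_{h,h}$ [12, GT24], [15]. Equal sides and $h<\nu$ can be ensured by adding isolated vertices.
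* **(H2)** Under SSEH, for every $\xi>0$, it is NP-hard to distinguish graphs that have a biclique with at least $(1/2-\xi)\nu$ vertices on each side from graphs that have no biclique with at least $\xi\nu$ vertices on each side [19, Lemma 9].

**Proof of Theorem 3.1.** Given $G$ and $1\le h<\nu$, let $k=\nu^c$ for a constant integer $c\ge\max\{2,2/\delta\}$. We will choose $m\in\{2k,\nu k\}$.

*Construction.* Create one *site* for each vertex of $A_1$, and $k-h$ padding sites. Create one color for each vertex of $A_2$, and $m-\nu\ge1$ padding colors. Every site contains one point of every color. It contains a second point of color $i\in A_2$ if it is a padding site or its vertex is adjacent to $i$.

Place the points of each site at distinct positions in an interval of length $1$, with gaps larger than $\alpha(n)$ between the intervals. The number of points is $n=(k+\nu-h)m+(k-h)\nu+|E|$. Set
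$$z=n-k(m+h)=(\nu-h)(k+m)+|E|-h\nu .$$
Then $0\le z\le3\nu^2k$. Since $n\ge k^2$, we have $z\le3\nu^2\sqrt n\le n^{1/2+\delta}$.

*Completeness.* Suppose that $G$ contains $K_{h,h}$. Set $t_i=2$ for its $h$ colors and $t_i=1$ for all other colors. Each of its $h$ sites and each padding site contains a $t$-fairlet. These $k$ fairlets cover $k(m+h)$ points, so $\mathrm{OPT}\le1$.

*Soundness.* Suppose that $G$ contains no $K_{s,s}$, where $1\le s\le h$, and put $\omega=h-s+1$. We claim that every fair $k$-clustering of radius at most $\alpha(n)$ has at least
$$z+\min\{\omega k,\ \omega m-(\nu-h)k\}\tag{8}$$
outliers. This is clear for the empty clustering, so consider a nonempty $t$-fair one.

Each cluster lies within one site and contains that site's only point of each padding color. So each cluster is a single fairlet, different clusters use different sites, and $t\in\{1,2\}^m$.

Suppose that $p$ sites from $A_1$ are used and that $q$ entries of $t$ equal $2$. These sites and colors form a $K_{p,q}$ in $G$, so $q\le h-\omega$ or $p\le h-\omega$.

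* If $q\le h-\omega$, there are at most $k(m+h)-\omega k$ inliers.
* If $p\le h-\omega$, there are at most $k-\omega$ clusters. The number of inliers is then at most $(k-\omega)(m+\nu)\le k(m+h)+(\nu-h)k-\omega m$.

This proves (8).

*Part (a).* Use (H1) with $s=h$ and $m=\nu k$. Then $\omega=1$, and the bound (8) equals $z+k>z$. So $\mathrm{OPT}>\alpha(n)$ if $G$ contains no $K_{h,h}$.

*Part (b).* Use (H2) with a small constant $\xi<1/10$, and assume without loss of generality that $\nu\ge1/\xi$. Set $h=\lceil(1/2-\xi)\nu\rceil$, $s=\lceil\xi\nu\rceil$ and $m=2k$. Then $\omega\ge(1/2-2\xi)\nu$ and $\nu-h\le(1/2+\xi)\nu$. It follows that $z\le(3/2+4\xi)\nu k$, and that the bound (8) is at least $z+(1/2-5\xi)\nu k$. For small enough $\xi$, this exceeds $(4/3-\varepsilon)z$. ∎
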